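\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Adm}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of a Data-Driven Barrier Guarantee\\
for Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
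We give a short, self-contained proof of the guarantee of Salamati, Lavaei,
Soudjani and Zamani for verifying the safety of an unknown stochastic system
with a sampled barrier program. The sample sizes and the confidence
$1-\beta-\beta_s$ are the original ones. We assume Lipschitz and variance
bounds that are uniform over the admissible barriers, a lower bound on the
probability of small balls in each constraint region, and fresh noise at each
sampled state. The original statement leaves the last two conditions
implicit, and we show that neither can be dropped. The proof uses no scenario
theory. If the system is unsafe, averaging along a trajectory produces a few
constraints that contradict each other and do not depend on the data. It then
suffices to sample near them. This also accounts for the dependence of the
optimizer on the noise, which the earlier proof does not address.
\end{abstract}

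\section{Introduction}
A barrier certificate bounds the probability that a stochastic system reaches
an unsafe set, without discretizing the state space \citep{PJP07,JSZ21}.
Checking its defining inequalities requires a model. For systems that can only
be simulated, \citet{S21} impose the inequalities at $N$ random states and
replace each expectation by a mean over $\hat N$ simulated successors. Their
main result, Theorem~5.2, says that a sufficiently negative optimal value of
the resulting program certifies safety with confidence $1-\beta-\beta_s$.

That paper omits its proofs. The journal version \citep[Theorem~5]{S24} gives
an argument, for the smaller confidence $1-3\beta-\beta_s$, with four
ingredients: a supermartingale bound for barrier certificates, the feasibility
theorem of \citet{CG08} for scenario programs, the perturbation analysis of
\citet{MSL15}, and Chebyshev's inequality. The last is applied to one state
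and one fixed barrier. Its conclusion is then used at all $N$ states for the
optimizer, which depends on the same noise. This leaves a gap: the step would
apply equally if the states shared their noise samples, and the guarantee is
then false (Example~\ref{ex:noise}).

Parts of this chain have been shortened. \citet{C26} derives the scenario
feasibility law by an exchangeability argument. Closest to our work,
\citet{WJ22} bypass that law. Using Helly's theorem, they fix finitely many
constraints that determine the value of a robust program, and they ask for a
sample near each. Their explicit bounds use a compact convex decision set, a
Slater point and a perturbation estimate, and their constraints are evaluated
without noise.

We take from \citet{WJ22} the idea of sampling near a fixed finite set of
constraints. Our contribution is to read these constraints, \emph{together
with weights}, directly from the trajectories of an unsafe system. One
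telescoping sum and a waiting-time argument then replace the first three
ingredients above. The robust program is never introduced, and no convexity of
the decision set, Slater point or unique optimizer is needed. The weights also
close the gap, because they combine all relevant simulation errors into one
random vector that does not depend on the barrier. Beyond elementary
probability we use only a separating hyperplane and Carath\'eodory's theorem.
Under Assumptions~\ref{as:var} and~\ref{as:lip} (variance, Lipschitz and
small-ball bounds), and with fresh noise at each state, we obtain the original
confidence $1-\beta-\beta_s$ over the whole original range of parameters.
Remark~\ref{rem:reading} compares our statement with the printed one.

\section{System Definition and Problem Statement}
\subsection{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\one_A$ for an indicator, $C^+$
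for the pseudoinverse of a matrix $C$, and $(y)_j=y(y-1)\cdots(y-j+1)$. We use
two standard facts about $\R^D$.
\begin{itemize}
\item[(C1)] A nonnegative combination of vectors is a nonnegative combination
of at most $D$ of them. This is Carath\'eodory's theorem for cones.
\item[(C2)] If a bounded random vector $W$ lies almost surely in a convex set
$\mathcal C$, closed or not, then $\EE W\in\mathcal C$.
\end{itemize}
For (C2), use induction on $\dim\mathcal C$, the case of a point being
trivial. If $\EE W\notin\mathcal C$, separation inside the affine hull of
$\mathcal C$ gives a nonconstant affine function $\ell$ on that hull with
$\ell\ge0$ on $\mathcal C$ and $\ell(\EE W)=0$. Then $W$ lies almost surely in
the lower-dimensional convex set $\mathcal C\cap\{\ell=0\}$. By induction so
does $\EE W$, a contradiction.

\subsection{System Definition}
\begin{definition}\label{def:sys}
A discrete-time stochastic system $\mathcal S$ evolves by
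\[
x(t+1)=f(x(t),w(t)),\qquad t=0,1,\dots,
\]
where $X\subset\R^n$ is a bounded Borel set, $f:X\times V_w\to X$ is
measurable, and the $w(t)\in V_w$ are independent with common law $\PP_w$.
\end{definition}
Boundedness of $X$ is no extra restriction, since
Assumption~\ref{as:lip}(b) below implies it.

\subsection{Problem Statement}
Fix Borel sets $X_{in},X_u\subseteq X$, an integer horizon $T\ge0$ and a level
$\rho\in(0,1]$.
\begin{definition}
The system is \emph{$\rho$-safe} if, from every $x(0)\in X_{in}$,
\[
\PP_w\big(x(t)\notin X_u\text{ for all }0\le t\le T\big)\ge1-\rho .
\]
\end{definition}
Neither $f$ nor $\PP_w$ is known. The data are
\begin{equation}\label{eq:data}
\hat x_i\quad\text{and}\quad f(\hat x_i,\hat w_{ij}),
\qquad 1\le i\le N,\quad 1\le j\le\hat N .
\end{equation}
Here the $\hat x_i$ have a law $\PP$ on $X$, the $\hat w_{ij}$ have law
$\PP_w$, and all these variables are independent. We write $\Pr$ for
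probability over the data.
\begin{problem}
Find a test based on \eqref{eq:data} that a system which is not $\rho$-safe
passes with at most a prescribed probability.
\end{problem}

\section{Barrier Certificates}
The candidate barriers are the polynomials $\B(b,x)=b^\top\varphi(x)$, where
$\varphi$ is a vector of $Q\ge1$ monomials. For $b\in\R^Q$ and $c\in\R$, put
\begin{align*}
h_1(x)&=-\B(b,x), & x&\in X_1:=X,\\
h_2(x)&=\B(b,x)-1, & x&\in X_2:=X_{in},\\
h_3(x)&=(1+cT)/\rho-\B(b,x), & x&\in X_3:=X_u,\\
h_4(x)&=\EE\,\B(b,f(x,w))-\B(b,x)-c, & x&\in X_4:=X.
\end{align*}
Each $h_z(x)$ is an affine function of $(b,c)$, and we also regard it as a
vector in $\R^{Q+2}$.
\begin{definition}
The function $\B(b,\cdot)$ is a \emph{barrier certificate at level $\rho$} if,
for some $c\ge0$, one has $h_z\le0$ on $X_z$ for $z=1,\dots,4$.
\end{definition}
It is classical that such a certificate implies $\rho$-safety. We prove the
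contrapositive in a finite form. The computation is the weak duality between
barriers and occupation measures \citep[see][]{MTHS24}, and the reduction to
finitely many points is that of \citet{R57}.

\begin{lemma}\label{lem:witness}
If $\mathcal S$ is not $\rho$-safe, there are $\kappa>0$, $k\le Q+2$, and
indices $z_l$, points $y_l\in X_{z_l}$ and weights $\alpha_l>0$,
$1\le l\le k$, such that
\begin{equation}\label{eq:witness}
\sum_{l=1}^k\alpha_l\,h_{z_l}(y_l)\ge\kappa
\qquad\text{for all }b\in\R^Q,\ c\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Choose $x(0)\in X_{in}$ from which $X_u$ is reached by time $T$ with
probability $p>\rho$. Let $\tau$ be the minimum of $T$ and the first time in
$X_u$. Put $Z=3$ if $x(\tau)\in X_u$, put $Z=1$ otherwise, and let
\[
H=h_2(x(0))+\sum_{t<\tau}h_4(x(t))+h_Z(x(\tau)).
\]
The event $\{t<\tau\}$ is determined by $x(0),\dots,x(t)$, which are
independent of $w(t)$. In computing $\EE H$ we may therefore replace
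$h_4(x(t))$ by $\B(b,x(t+1))-\B(b,x(t))-c$. All values of $\B$ then cancel,
and for $c\ge0$,
\[
\EE H=\frac p\rho(1+cT)-1-c\,\EE\tau\ \ge\ \frac p\rho-1=:\kappa .
\]
As a vector in $\R^{Q+2}$, $H$ is bounded and lies in the convex cone
generated by the $h_z(y)$ with $y\in X_z$. By (C2), $\EE H$ lies in this cone.
By (C1), it is a positive combination of at most $Q+2$ generators.
\end{proof}

\section{Data-driven Safety Problem}
Fix $\delta>0$, $\mu\le0$ and a nonempty set $\Adm\subseteq\R^Q$ of admissible
coefficients. The scenario program SCP$_w$ of \citet{S21} minimizes $\K$ over
$\K\in\R$, $\lambda>1$, $c\ge0$ and $b\in\Adm$, subject to the following
constraints for all $i\le N$:
\begin{equation}\label{eq:scp}
\begin{aligned}
-\B(b,\hat x_i)&\le\K,\\
\B(b,\hat x_i)-1&\le\K\quad\text{if }\hat x_i\in X_{in},\\
\lambda-\B(b,\hat x_i)&\le\K\quad\text{if }\hat x_i\in X_u,\\
(1+cT)/\rho-\lambda-\mu&\le\K,\\
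\frac1{\hat N}\sum_{j=1}^{\hat N}\B(b,f(\hat x_i,\hat w_{ij}))
-\B(b,\hat x_i)-c+\delta&\le\K .
\end{aligned}
\end{equation}
Let $\K^*$ be the infimum, which need not be attained. It is measurable, as
$(\lambda,c,b)$ may be restricted to a countable dense set. Define the
simulation errors
\[
\xi_i=\int\varphi(f(\hat x_i,w))\,\PP_w(dw)
-\frac1{\hat N}\sum_{j=1}^{\hat N}\varphi(f(\hat x_i,\hat w_{ij}))\ \in\R^Q .
\]
Every feasible point with $\K\le0$ satisfies
\begin{equation}\label{eq:feas}
h_z(\hat x_i)\le\K+\one_{\{z=4\}}\,(b^\top\xi_i-\delta)
\qquad\text{whenever }\hat x_i\in X_z .
\end{equation}
For $z=1,2,4$ this restates a line of \eqref{eq:scp}. For $z=3$, adding the
third and fourth lines gives $h_3(\hat x_i)\le2\K+\mu\le\K$.

\begin{assumption}\label{as:var}
For all $x\in X$ and $b\in\Adm$, $\operatorname{Var}\B(b,f(x,w))\le\hat M$.
Moreover $\hat N\ge\hat M/(\delta^2\beta_s)$, where $\beta_s\in(0,1]$.
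\end{assumption}
The multivariate Chebyshev argument \citep[see][]{Ch07} controls a fixed
average of the errors for all $b$ at once.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{as:var} hold, and condition on $\hat x_1,\dots,\hat x_N$.
Fix finitely many nonempty sets $I_l\subseteq\{1,\dots,N\}$, possibly
overlapping, and weights $\alpha_l\ge0$ with sum $1$. Let $\bar\xi_l$ be the
mean of the $\xi_i$ over $I_l$, and put $\zeta=\sum_l\alpha_l\bar\xi_l$ and
$s=\sum_l\alpha_l/|I_l|$. Then $\sup_{b\in\Adm}b^\top\zeta>\delta$ has
conditional probability at most $Q\beta_s s$.
\end{lemma}
\begin{proof}
The $\xi_i$ are independent and centered, and
$\EE(b^\top\xi_i)^2\le\hat M/\hat N\le\delta^2\beta_s$ for $b\in\Adm$. With
$C=\EE\zeta\zeta^\top$, convexity of the square gives
$b^\top Cb\le\sum_l\alpha_l\EE(b^\top\bar\xi_l)^2\le\delta^2\beta_s s$.
Almost surely $\zeta$ is in the range of $C$, and then by Cauchy--Schwarz
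\[
(b^\top\zeta)^2\le(b^\top Cb)(\zeta^\top C^+\zeta)
\le\delta^2\beta_s s\;\zeta^\top C^+\zeta\qquad\text{for all }b\in\Adm .
\]
Since $\EE\,\zeta^\top C^+\zeta=\operatorname{rank}C\le Q$, Markov's
inequality gives the claim.
\end{proof}

\section{Safety Guarantee over Unknown Stochastic Systems}
To pass from the samples to the points of Lemma~\ref{lem:witness}, we need the
following regularity.
\begin{assumption}\label{as:lip}
The constants $L_x,\epsilon>0$ and $\bar\epsilon\in(0,1]$ satisfy, for
$z=1,\dots,4$:
\begin{itemize}
\item[(a)] $h_z$ is $L_x$-Lipschitz on $X_z$ for every $b\in\Adm$;
\item[(b)] $\PP\{x\in X_z:\|x-y\|\le\epsilon/L_x\}\ge\bar\epsilon$ for every
$y\in X_z$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Let the data be drawn as in \eqref{eq:data}, and let
Assumptions~\ref{as:var} and~\ref{as:lip} hold. Let $\beta\in[0,1]$ and
\begin{equation}\label{eq:N}
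N\ge N(\bar\epsilon,\beta):=\min\Big\{N'\ge1:\ \sum_{i=0}^{Q+2}
\binom{N'}{i}\bar\epsilon^{\,i}(1-\bar\epsilon)^{N'-i}\le\beta\Big\}.
\end{equation}
Then, with probability at least $1-\beta-\beta_s$ over the data, the following
implication holds: if $\K^*+\epsilon\le0$, then $\mathcal S$ is $\rho$-safe.
\end{theorem}

Let $Y$ be binomial with parameters $(N,\bar\epsilon)$, and put
$\gamma=\Pr(Y\ge Q+3)$ and $\nu=N\bar\epsilon$. Since $\gamma$ is
nondecreasing in $N$, condition \eqref{eq:N} says that $\gamma\ge1-\beta$. We
first count the samples that fall in given sets.

\begin{lemma}\label{lem:count}
Let $A_1,\dots,A_k\subseteq X$ be Borel sets with $k\le Q+2$ and
$\PP(A_l)\ge\bar\epsilon$. Let $m_l$ be the number of $i\le N$ with
$\hat x_i\in A_l$, and let $E$ be the event that all $m_l\ge1$. Then
\[
\text{\rm(i)}\ \ \Pr(E)\ge\gamma,\qquad\qquad
\text{\rm(ii)}\ \ Q\gamma\,\EE[\one_E/m_l]\le\Pr(E)\ \text{ for each }l,
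\]
where $\one_E/m_l$ is read as $0$ outside $E$.
\end{lemma}
\begin{proof}
(i) Extend the samples to an infinite i.i.d.\ sequence. Wait for a sample in
$A_1$, then for a later one in $A_2$, and so on. The waiting times are
independent and geometric, with success probabilities at least $\bar\epsilon$.
Hence their sum is at most $N$ with probability at least
$\Pr(Y\ge k)\ge\gamma$.

(ii) We may assume $Q\gamma>1$, since $m_l\ge1$ on $E$. Write $m=m_l$. The
identity $\binom Ni/(i+1)=\binom{N+1}{i+1}/(N+1)$, applied once and twice,
gives the standard bounds $\EE\frac1{m+1}\le\nu^{-1}$ and
$\EE\frac1{(m+1)(m+2)}\le\nu^{-2}$ \citep[cf.][]{CS72}. Therefore
\begin{equation}\label{eq:inv}
\EE\frac1{\max(m,1)}\le\EE\Big[\frac1{m+1}+\frac3{(m+1)(m+2)}\Big]
\le\frac1\nu+\frac3{\nu^2}.
\end{equation}
The left side includes $\Pr(m=0)$. Each of the at most $Q+1$ other sets is
missed with probability at most $e^{-\nu}\le(4/e)^4\nu^{-4}\le6\nu^{-4}$.
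Also $\gamma\,(Q+3)_j\le\EE(Y)_j\le\nu^j$ for $j=1,2,4$, by Markov's
inequality. Thus
\[
Q\gamma\,\EE\frac{\one_E}{m}+\Pr(E^c)
\le Q\gamma\Big(\frac1\nu+\frac3{\nu^2}+\frac{6(Q+1)}{\nu^4}\Big)
\le\frac{Q}{Q+3}+\frac{3Q+6}{(Q+3)(Q+2)}=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whether $\mathcal S$ is $\rho$-safe does not depend on the data. So assume
that it is not; we show that $\Pr(\K^*+\epsilon>0)\ge\gamma-\beta_s$. We may
assume $\gamma>\beta_s$.

Take $z_l,y_l,\alpha_l,\kappa$ from Lemma~\ref{lem:witness}, and let
$J=\{l:z_l=4\}$. If $J\ne\emptyset$, rescale the weights and $\kappa$ so that
$\sum_{l\in J}\alpha_l=1$. Put
\[
A_l=\{x\in X_{z_l}:\|x-y_l\|\le\epsilon/L_x\},\qquad
I_l=\{i:\hat x_i\in A_l\},
\]
and let $m_l=|I_l|$ and $E$ be as in Lemma~\ref{lem:count}.

Suppose that $E$ occurs, and take any feasible point with $\K\le0$. For
$i\in I_l$, Assumption~\ref{as:lip}(a) gives
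$h_{z_l}(y_l)\le h_{z_l}(\hat x_i)+\epsilon$. Apply \eqref{eq:feas}, average
over $i\in I_l$, and substitute in \eqref{eq:witness}:
\[
\kappa\le(\K+\epsilon)\sum_{l=1}^k\alpha_l
+\sum_{l\in J}\alpha_l\,(b^\top\bar\xi_l-\delta).
\]
Let $G$ be the event that $E$ occurs and the last sum is nonpositive for every
$b\in\Adm$. On $G$, every feasible point has $\K>0$ or
$\K+\epsilon\ge\kappa/\sum_l\alpha_l$, and hence $\K^*+\epsilon>0$.

The sets $I_l$ and the event $E$ depend only on the sampled states. So
Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:G}
\Pr(G)\ge\Pr(E)-Q\beta_s\sum_{l\in J}\alpha_l\,\EE[\one_E/m_l].
\end{equation}
This also holds if $J=\emptyset$, when $G=E$. By Lemma~\ref{lem:count},
\[
\Pr(G)\ge\Pr(E)\,(1-\beta_s/\gamma)\ge\gamma-\beta_s\ge1-\beta-\beta_s .
\qedhere
\]
\end{proof}

Lemma~\ref{lem:noise} and Lemma~\ref{lem:count}(ii) serve only to treat the
empirical means. With exact expectations, Lemma~\ref{lem:witness} and
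Lemma~\ref{lem:count}(i) suffice. Inequality \eqref{eq:G} also yields a
closed-form sample size, whose logarithmic term comes from the union bound
used by \citet[Lemma~5]{WJ22}.

\begin{corollary}\label{cor:N}
For $\beta\in(0,1]$, Theorem~\ref{thm:main} remains true, under the same
assumptions, with \eqref{eq:N} replaced by
$N\bar\epsilon\ge\max\{Q+3,\ \ln((Q+2)/\beta)\}$.
\end{corollary}
\begin{proof}
By \eqref{eq:G} and \eqref{eq:inv},
$\Pr(G^c)\le(Q+2)e^{-\nu}+Q\beta_s(\nu^{-1}+3\nu^{-2})\le\beta+\beta_s$,
because $Q(Q+6)\le(Q+3)^2$.
\end{proof}

\begin{remark}\label{rem:reading}
Theorem~5.2 of \citet{S21} is the case of uniform $\PP$ and
$\bar\epsilon=(\epsilon/L_x)^n$. (It also allows $\epsilon=0$, which forces
$\beta=1$ and leaves nothing to prove.) Its text needs interpretation in four
places.
\begin{enumerate}
\item The second and third lines of \eqref{eq:scp} are printed there as
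$(\B-1)\one_{X_{in}}\le\K$ and $(\lambda-\B)\one_{X_u}\le\K$ at every sample.
These force $\K\ge0$: directly if the sample lies outside one of the two sets,
and by addition otherwise. The test is then never passed, so the literal
statement is true with no further assumption. We have proved the nonvacuous
version. It is the one consistent with the negative value of $\K^*$ in their
case study, and its constraints are those of \citet{S24}.
\item The constants $L_x$ and $\hat M$ do not depend on $b$. Their case study
arranges this by restricting the coefficients, which is the role of $\Adm$.
\item Assumption~\ref{as:lip}(b) is the small-ball hypothesis of
\citet[Proposition~3.8]{MSL15}, from which the formula for $\bar\epsilon$
comes, imposed on each constraint region. \citet{S24} state it for $X$ and
argue on three regions in their proof. It cannot be dropped
(Example~\ref{ex:ball}).
\item The noise is drawn afresh at each state, as in Algorithm~1 of
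\citet{S24}. This cannot be dropped either (Example~\ref{ex:noise}).
\end{enumerate}
Like the original theorem, Theorem~\ref{thm:main} concerns the safety of the
system. We do not claim that the computed polynomial is itself a barrier
certificate, a point that \citet{S21} discuss in a separate remark.
\end{remark}

\section{Case Studies}
The room temperature study of \citet{S21} has $Q=3$, $\beta=0.005$ and
$\bar\epsilon=0.03/2160$, and uses $N=1{,}018{,}779$ states. For the same
parameters, Corollary~\ref{cor:N} asks for
$\lceil72000\ln1000\rceil=497{,}359$. For uniform sampling on their interval
$[17,30]$, Assumption~\ref{as:lip}(b) requires dividing $\bar\epsilon$ by the
length $13$, so both counts should be multiplied by about $13$. We compare
only the sample sizes and have not solved their program again.

The next two examples justify the last two items of
Remark~\ref{rem:reading}. In both, $X=[0,1]$, $\PP$ is uniform and $T=1$.

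\begin{example}[No small-ball bound]\label{ex:ball}
Let $X_{in}=[0,\frac12]$, $X_u=[1-\eta,1]$, $f\equiv1$ and $\rho=\frac12$.
Every trajectory reaches $X_u$. Admit the affine barriers with slope in
$[-1,1]$, and take $L_x=1$ and $\epsilon=\bar\epsilon=\frac12$. All variances
vanish, and $N(\bar\epsilon,\beta)$ does not depend on $\eta$. If no sample
lies in $X_u$, then $\B\equiv\frac12$, $\K=-\frac12$ and $c=\delta+\frac12$
are feasible for large $\lambda$. So the test is passed with probability at
least $(1-\eta)^N$, which tends to $1$ as $\eta\to0$.
\end{example}

\begin{example}[Shared noise]\label{ex:noise}
Let $X_{in}=[0,\frac13]$, $X_u=[\frac23,1]$ and $f(x,w)=w$. With probability
$\frac12$ let $w=1$, and otherwise let $w$ be uniform on $10^4$ distinct
points $v_r\in(\frac13,\frac23)$. Take $\rho=\epsilon=\delta=-\mu=\frac14$ and
$\beta=\beta_s=\frac1{10}$. The system is not $\rho$-safe.

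For each $r$, choose a continuous function $X\to[\frac12,10]$ that equals
$\frac12$ on $X_{in}\cup\{v_r\}$ and equals $10$ on $X_u$ and at the other
$v_{r'}$. Let $\B_r$ be a polynomial uniformly within $0.01$ of it, and let
$\Adm$ be the convex hull of the coefficient vectors of the $\B_r$. Then
\[
\operatorname{Var}\B_r(w)\le\EE(\B_r(w)-10)^2
\le10^{-4}+\frac{100}{2\cdot10^4}<\delta^2\beta_s ,
\]
so by convexity Assumption~\ref{as:var} holds with $\hat N=1$.
Assumption~\ref{as:lip} holds with a common Lipschitz constant $L_x\ge1$ of
the $\B_r$ and with $\bar\epsilon=\epsilon/L_x$.

Now suppose that all states share one noise sample. With probability $\frac12$
it is some $v_r$. In that case $\B_r$, $\K=-\frac14$, $c=1$ and $\lambda=9$
satisfy \eqref{eq:scp}, whatever the states are. For every $N$, the test is
therefore passed with probability at least $\frac12>\beta+\beta_s$.
\end{example}

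\section{Conclusion}
For a system that is not $\rho$-safe, at most $Q+2$ weighted barrier
constraints are already contradictory, and they can be fixed before any data
are drawn. Under uniform Lipschitz and variance bounds, a small-ball bound and
fresh noise at each state, the guarantee of \citet{S21} follows by counting
the samples near these constraints and bounding one averaged error vector.

\begin{thebibliography}{99}

\bibitem[Calafiore(2026)]{C26}
G.~C. Calafiore. Exact risk-complexity laws for projective boundaries in
scenario optimization and distribution-free certification.
arXiv:2609.01355, 2026.

\bibitem[Campi and Garatti(2008)]{CG08}
M.~C. Campi and S.~Garatti. The exact feasibility of randomized solutions of
uncertain convex programs. \emph{SIAM J. Optim.}, 19(3):1211--1230, 2008.

\bibitem[Chao and Strawderman(1972)]{CS72}
M.~T. Chao and W.~E. Strawderman. Negative moments of positive random
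variables. \emph{J. Amer. Statist. Assoc.}, 67:429--431, 1972.

\bibitem[Chen(2007)]{Ch07}
X.~Chen. A new generalization of Chebyshev inequality for random vectors.
arXiv:0707.0805, 2007.

\bibitem[Jagtap et~al.(2021)]{JSZ21}
P.~Jagtap, S.~Soudjani and M.~Zamani. Formal synthesis of stochastic systems
via control barrier certificates. \emph{IEEE Trans. Automat. Control},
66(7):3097--3110, 2021.

\bibitem[Miller et~al.(2024)]{MTHS24}
J.~Miller, M.~Tacchi, D.~Henrion and M.~Sznaier. Unsafe probabilities and risk
contours for stochastic processes using convex optimization.
arXiv:2401.00815, 2024.

\bibitem[Mohajerin~Esfahani et~al.(2015)]{MSL15}
P.~Mohajerin~Esfahani, T.~Sutter and J.~Lygeros. Performance bounds for the
scenario approach and an extension to a class of non-convex programs.
\emph{IEEE Trans. Automat. Control}, 60(1):46--58, 2015. arXiv:1307.0345.

\bibitem[Prajna et~al.(2007)]{PJP07}
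S.~Prajna, A.~Jadbabaie and G.~J. Pappas. A framework for worst-case and
stochastic safety verification using barrier certificates.
\emph{IEEE Trans. Automat. Control}, 52(8):1415--1428, 2007.

\bibitem[Richter(1957)]{R57}
H.~Richter. Parameterfreie Absch\"atzung und Realisierung von
Erwartungswerten. \emph{Bl\"atter der DGVFM}, 3:147--162, 1957.

\bibitem[Salamati et~al.(2021)]{S21}
A.~Salamati, A.~Lavaei, S.~Soudjani and M.~Zamani. Data-driven safety
verification of stochastic systems via barrier certificates.
\emph{IFAC-PapersOnLine}, 54(5):7--12, 2021. Numbering follows
arXiv:2112.12709.

\bibitem[Salamati et~al.(2024)]{S24}
A.~Salamati, A.~Lavaei, S.~Soudjani and M.~Zamani. Data-driven verification
and synthesis of stochastic systems via barrier certificates.
\emph{Automatica}, 159:111323, 2024. Numbering follows arXiv:2111.10330.

\bibitem[Wang and Jungers(2022)]{WJ22}
Z.~Wang and R.~M. Jungers. Probabilistic guarantees on the objective value for
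the scenario approach via sensitivity analysis. arXiv:2204.08733, 2022.

\end{thebibliography}
\end{document}
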